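# A Short Proof of the Asymptotic Equivalence of PLS and Its Student's *t* Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLS/SNLS hybrid of Määttä and Roos is a subset selection criterion that scores least squares predictions with a Student's $t$-distribution. Their main theorem states that it selects the same subset as Predictive Least Squares (PLS) with probability tending to one. We give a short, self-contained proof that needs only a finite noise variance. Both criteria equal the residual sum of squares plus a correction, and a single mean value estimate allows the prediction errors in the correction to be replaced by the noise. This proves the consistency of both criteria at once and avoids a gap in the last step of the original argument. An example shows that the theorem can fail if the true subset is not a candidate.

## Introduction

A sequential, or *prequential* (Dawid 1984), criterion judges a regression model by how well it predicts each response from the earlier ones. We consider a fixed design matrix $\boldsymbol Z_n\in\mathbb R^{n\times q}$ with rows $\boldsymbol z_1,\dots,\boldsymbol z_n$ and responses

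$$y_t=\boldsymbol z_t\boldsymbol\beta+\varepsilon_t, \tag{1}$$

where the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. The *true subset* is $\gamma^*=\{j:\beta_j\ne0\}$. A criterion is minimized over a family $\Gamma$ of subsets of $\{1,\dots,q\}$, with ties broken by a fixed ordering of $\Gamma$. It is *consistent* if it selects $\gamma^*$ with probability tending to one.

Fix $m$ such that $\boldsymbol Z_m$ has rank $q$. For $t\ge m$, the first $t$ samples then determine a unique least squares estimate $\widehat{\boldsymbol\beta}^{(\gamma)}_t\in\mathbb R^q$ supported on $\gamma$. The PLS criterion of Rissanen (1986) is

$$\mathrm{PLS}_n(\gamma):=\sum_{t=m+1}^n e_{t,\gamma}^2,\qquad e_{t,\gamma}:=y_t-\boldsymbol z_t\widehat{\boldsymbol\beta}^{(\gamma)}_{t-1}. \tag{2}$$

Wei (1992) decomposed PLS into the residual sum of squares and a penalty, and used the decomposition to give conditions for strong consistency. The Sequentially Normalized Least Squares (SNLS) criterion (Rissanen, Roos, and Myllymäki 2010) predicts with a $t$-distribution of estimated scale. Its consistency was proved by Määttä, Schmidt, and Roos (2016).

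Määttä and Roos (2016) obtained their hybrid by fixing the scale, and stated that it asymptotically selects the same subset as PLS (their Theorem 2). Theirs is the only earlier proof we know of. It argues that the ratio of the two scores, suitably normalized, tends to one, and then infers that the minimizers agree. This inference leaves a gap: the ratio controls the scores only up to $o(n)$, whereas subsets containing $\gamma^*$ are separated by amounts of order at most $\log n$. Dawid and Musio (2015, Section 8.3) describe the same phenomenon for the Hyvärinen score in Gaussian regression.

Our proof starts from Wei's decomposition, which we rederive. The added ingredient is a lemma that handles Wei's penalty and the effect of the $t$-distribution together. We first put the two criteria in a common form and state an expansion for it. We then state the equivalence theorem, examine its hypotheses, and discuss the argument. All proofs are in the appendix.

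## PLS and the Hybrid

### A Common Form for the Two Criteria

Fix a scale parameter $\lambda^2>0$ and put $\nu_t=t-m-1$. After removing a data-independent term and multiplying by $2\lambda^2$, neither of which changes the minimizer, the hybrid (Määttä and Roos 2016, eq. (15)) becomes

$$\mathrm{Hybrid}_n(\gamma):=\sum_{t=m+2}^n\ell_t(e_{t,\gamma}),\qquad \ell_t(x):=\lambda^2(\nu_t+1)\log\left(1+\frac{x^2}{\lambda^2\nu_t}\right). \tag{3}$$

Both (2) and (3) have the form

$$L_n(\gamma)=\sum_{t=k+1}^n\left[e_{t,\gamma}^2+r_t(e_{t,\gamma})\right], \tag{4}$$

where $k\ge m$ and the $r_t$ are nonrandom differentiable functions, the same for every $\gamma$, with

$$|r_t'(x)|\le C\,\frac{(1+|x|)^3}{t}\qquad\text{for all } x\in\mathbb R,\ t>k. \tag{5}$$

Throughout, $C$ and $c$ denote positive nonrandom constants that may change from line to line. For PLS, take $k=m$ and $r_t=0$. For the hybrid, take $k=m+1$ and $r_t(x)=\ell_t(x)-x^2$. Then

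$$r_t'(x)=\frac{2x(\lambda^2-x^2)}{\lambda^2\nu_t+x^2},$$

and (5) holds because $\nu_t\ge t/(m+2)$.

### An Expansion of the Scores

We use the two design assumptions on which Määttä and Roos rely:

$$\sup_{t,i}|z_{t,i}|<\infty, \tag{6}$$

$$\frac1n\boldsymbol Z_n^{\mathrm T}\boldsymbol Z_n\to\boldsymbol\Lambda,\qquad\boldsymbol\Lambda\text{ positive definite}. \tag{7}$$

Fix $\gamma$ and drop it from the subscripts. Let $\boldsymbol x_t$ be the row $\boldsymbol z_t$ restricted to $\gamma$, and let $\boldsymbol P_n$ be the orthogonal projection onto the span of the columns of $\boldsymbol Z_n$ indexed by $\gamma$. Define

$$\boldsymbol V_t:=\sum_{s\le t}\boldsymbol x_s^{\mathrm T}\boldsymbol x_s,\qquad d_t:=\boldsymbol x_t\boldsymbol V_t^{-1}\boldsymbol x_t^{\mathrm T},\qquad B_n:=\|(\boldsymbol I-\boldsymbol P_n)\boldsymbol Z_n\boldsymbol\beta\|^2.$$

For $t\ge m$, the least eigenvalue of $\boldsymbol Z_t^{\mathrm T}\boldsymbol Z_t$ is at least $ct$. Hence

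$$\|\boldsymbol V_t^{-1}\|\le C/t,\qquad 0\le d_t\le C/t. \tag{8}$$

Also, $B_n$ is the minimum of $\|\boldsymbol Z_n(\boldsymbol\beta-\boldsymbol b)\|^2$ over vectors $\boldsymbol b$ supported on $\gamma$. If $j\in\gamma^*\setminus\gamma$, every such vector has $\|\boldsymbol\beta-\boldsymbol b\|\ge|\beta_j|>0$. Thus

$$B_n=0\ \text{ if }\gamma\supseteq\gamma^*,\qquad B_n\ge cn\ \text{ otherwise}. \tag{9}$$

**Theorem 1.** *Assume* (5)–(7)*, and let $A_n=\sum_{t=k+1}^n[\varepsilon_t^2+r_t(\varepsilon_t)]$, which does not depend on $\gamma$. Then*

$$L_n(\gamma)=A_n+B_n+\sum_{t=k+1}^n d_t\varepsilon_t^2+O_p\!\left(1+\sqrt{B_n}\right), \tag{10}$$

*and*

$$\sum_{t=k+1}^n d_t\varepsilon_t^2=\left(\sigma^2|\gamma|+o_p(1)\right)\log n. \tag{11}$$

Under either criterion, a missing covariate therefore costs an amount of order $n$, and a superfluous one costs about $\sigma^2\log n$.

## The Equivalence of the Two Criteria

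Let $\widehat\gamma_{\mathrm{PLS}}(n)$ and $\widehat\gamma_{\mathrm{Hybrid}}(n)$ minimize (2) and (3) over $\Gamma$.

**Theorem 2.** *Assume* (6) *and* (7)*, and let $\gamma^*\in\Gamma$. For every $\lambda^2>0$,*

$$\lim_{n\to\infty}\Pr\left[\widehat\gamma_{\mathrm{PLS}}(n)=\widehat\gamma_{\mathrm{Hybrid}}(n)\right]=1.$$

*If $\sigma^2>0$, both criteria are consistent.*

The original statement leaves $\Gamma$ unspecified, but the consistency claimed with it presupposes $\gamma^*\in\Gamma$. Määttä and Roos introduce the candidates as the non-empty subsets. For that family, Theorem 2 covers every $\boldsymbol\beta\ne\boldsymbol0$. In the one remaining case the conclusion is false in general.

**Proposition 3.** *Let $q=m=2$, with $\boldsymbol z_t=(1,0)$ for odd $t$ and $\boldsymbol z_t=(0,1)$ for even $t$. Let $\boldsymbol\beta=\boldsymbol0$, let the noise be standard Gaussian, and let $\Gamma$ consist of the non-empty subsets. Then* (6) *and* (7) *hold, but $\Pr[\widehat\gamma_{\mathrm{PLS}}(n)=\widehat\gamma_{\mathrm{Hybrid}}(n)]$ does not tend to one.*

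The proposition plays no part in the proof of Theorem 2.

## Discussion and Open Problems

The original argument imports an almost sure convergence theorem for the least squares estimates. It bounds the growth of PLS through a four-term decomposition and a weak law for dependent variables, and then applies the Stolz–Cesàro theorem with two one-sided estimates. To conclude that the hybrid is consistent, it also needs Wei's consistency theorem.

The present proof consists of one lemma and three short computations. Its probabilistic tools are the i.i.d. strong law, the Borel–Cantelli lemma and Markov's inequality, and it proves the consistency of PLS along the way. The $t$-distribution enters only through (5), so every criterion of the form (4) that obeys this bound asymptotically selects the same subset.

The individual devices are classical. The recursion behind Wei's decomposition appears in Brown, Durbin, and Evans (1975), and Lai and Wei (1982) control sums of the $d_t$ by log-determinants. The truncation in our lemma is the one used for the strong law of Marcinkiewicz and Zygmund (1937). The weighted weak law behind (11), which we prove directly, is of the kind studied by Jamison, Orey, and Pruitt (1965).

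We have not treated the variant, suggested by Määttä and Roos, in which $\lambda^2$ is optimized separately for each subset. There $r_t$ becomes random and depends on $\gamma$, so Theorem 1 does not apply. It would also be of interest to know for which families with $\gamma^*\notin\Gamma$ the two criteria still agree.

## Appendix: Proofs of Theorems

Sums over $t$ run from $k+1$ to $n$ unless indicated otherwise. We begin with the lemma that replaces prediction errors by noise.

**Lemma 4.** *Assume* (6) *and* (7)*. Put $a_n=1$ if $\gamma\supseteq\gamma^*$ and $a_n=\sqrt n$ otherwise. If nonrandom differentiable functions $f_t$ satisfy $|f_t'(x)|\le C(1+|x|)^3/t$, then*

$$\sum_t|f_t(e_t)-f_t(\varepsilon_t)|=O_p(a_n).$$

*Proof.* Let $W_t=1+|\varepsilon_t|$ and

$$u_t=e_t-\varepsilon_t=\boldsymbol z_t\boldsymbol\beta-\boldsymbol x_t\boldsymbol V_{t-1}^{-1}\sum_{s<t}\boldsymbol x_s^{\mathrm T}y_s.$$

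Then $u_t$ is independent of $W_t$, and (6) and (8) give $|u_t|\le C(t-1)^{-1}\sum_{s<t}W_s$. Hence $\mathrm E|u_t|\le C$, and $U=\sup_t|u_t|$ is almost surely finite by the strong law. If $\gamma\supseteq\gamma^*$, then $u_t$ has mean zero and variance $\sigma^2\boldsymbol x_t\boldsymbol V_{t-1}^{-1}\boldsymbol x_t^{\mathrm T}\le C/t$. So for every $\gamma$,

$$\mathrm E|u_t|\le Ca_n/\sqrt t\qquad\text{for }k<t\le n.$$

Each $x$ between $\varepsilon_t$ and $e_t$ satisfies $1+|x|\le(1+U)W_t$. By the mean value theorem,

$$|f_t(e_t)-f_t(\varepsilon_t)|\le C(1+U)^3\,\frac{|u_t|W_t^3}{t}.$$

It therefore suffices to show that $\sum_t|u_t|W_t^3/t=O_p(a_n)$.

Since $\sum_{t\ge1}\Pr[W_t^2>t]\le\mathrm E[W_1^2]<\infty$, almost surely only finitely many $t$ have $W_t^2>t$. These terms contribute $O_p(1)$. For the others, independence and the bound $\sum_{t\ge w^2}t^{-3/2}\le3/w$, valid for $w\ge1$, give

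$$\mathrm E\sum_t\frac{|u_t|W_t^3}{t}\,\mathbf 1\{W_t^2\le t\}\le Ca_n\,\mathrm E\Bigg[W_1^3\sum_{t\ge W_1^2}t^{-3/2}\Bigg]\le3Ca_n\,\mathrm E[W_1^2].$$

Markov's inequality completes the proof. □

*Proof of Theorem 1.* Let $R_t$ be the residual sum of squares of the subset $\gamma$ on the first $t$ samples.

*(a) The decomposition.* Shift the coefficients fitted at time $t-1$ by $\boldsymbol h\in\mathbb R^{|\gamma|}$. By the normal equations, the resulting sum of squares on the first $t$ samples is

$$R_{t-1}+\boldsymbol h^{\mathrm T}\boldsymbol V_{t-1}\boldsymbol h+(e_t-\boldsymbol x_t\boldsymbol h)^2=R_{t-1}+e_t^2-2e_t\boldsymbol x_t\boldsymbol h+\boldsymbol h^{\mathrm T}\boldsymbol V_t\boldsymbol h.$$

Minimizing over $\boldsymbol h$ gives $R_t=R_{t-1}+e_t^2-d_te_t^2$. Put $f_t(x)=d_tx^2+r_t(x)$, which satisfies the hypothesis of Lemma 4 by (5) and (8). Summing over $t$ and applying the lemma,

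$$L_n(\gamma)=R_n-R_k+\sum_tf_t(e_t)=R_n+\sum_t\left[d_t\varepsilon_t^2+r_t(\varepsilon_t)\right]+O_p(a_n). \tag{12}$$

*(b) The fit.* Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^{\mathrm T}$ and $\boldsymbol v=(\boldsymbol I-\boldsymbol P_n)\boldsymbol Z_n\boldsymbol\beta$. Then

$$R_n=\|\boldsymbol v+(\boldsymbol I-\boldsymbol P_n)\boldsymbol\varepsilon\|^2=\|\boldsymbol\varepsilon\|^2+B_n+2\boldsymbol v^{\mathrm T}\boldsymbol\varepsilon-\|\boldsymbol P_n\boldsymbol\varepsilon\|^2.$$

Since $\mathrm E[(\boldsymbol v^{\mathrm T}\boldsymbol\varepsilon)^2]=\sigma^2B_n$ and $\mathrm E\|\boldsymbol P_n\boldsymbol\varepsilon\|^2=\sigma^2|\gamma|$, we get $R_n=\sum_t\varepsilon_t^2+B_n+O_p(1+\sqrt{B_n})$. By (9), $a_n=O(1+\sqrt{B_n})$, so substitution into (12) proves (10).

*(c) The penalty.* From $\boldsymbol V_{t-1}=\boldsymbol V_t-\boldsymbol x_t^{\mathrm T}\boldsymbol x_t$ we have $1-d_t=\det\boldsymbol V_{t-1}/\det\boldsymbol V_t$. By (8), $d_t=-\log(1-d_t)+O(t^{-2})$. Telescoping and using (7),

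$$\sum_td_t=\log\det\boldsymbol V_n+O(1)=|\gamma|\log n+O(1).$$

For $K>0$, split $\varepsilon_t^2$ according to whether it exceeds $K$, and center both parts. Bounding the sum of the bounded parts by its standard deviation, and the other sum by the triangle inequality, gives

$$\mathrm E\Big|\sum_td_t(\varepsilon_t^2-\sigma^2)\Big|\le K\Big(\sum_td_t^2\Big)^{1/2}+2\,\mathrm E\left[\varepsilon_1^2\mathbf 1\{\varepsilon_1^2>K\}\right]\sum_td_t.$$

The first term is bounded in $n$ by (8). Divide by $\log n$, let $n\to\infty$, and then let $K\to\infty$ to obtain (11). □

*Proof of Theorem 2.* Let $L_n$ be either criterion. By Theorem 1 and (9),

$$L_n(\gamma)-L_n(\gamma^*)=\begin{cases}(1+o_p(1))\,B_n&\text{if }\gamma\not\supseteq\gamma^*,\\[2pt] \left(\sigma^2(|\gamma|-|\gamma^*|)+o_p(1)\right)\log n&\text{if }\gamma\supsetneq\gamma^*.\end{cases}$$

If $\sigma^2>0$, each of these finitely many differences is positive with probability tending to one. Both criteria then select $\gamma^*$ with probability tending to one.

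If $\sigma^2=0$, the scores are nonrandom, and the first case excludes every $\gamma\not\supseteq\gamma^*$ for large $n$. Every $\gamma\supseteq\gamma^*$ predicts without error and scores zero under both criteria. The two sets of minimizers therefore coincide for large $n$. □

*Proof of Proposition 3.* The design is bounded and $\boldsymbol\Lambda=\boldsymbol I/2$. Take $n=2N$ and put $\Delta_n=\mathrm{PLS}_n(\{1\})-\mathrm{PLS}_n(\{2\})$. By (10),

$$\Delta_n=\sum_{j=2}^N\frac{\varepsilon_{2j-1}^2-\varepsilon_{2j}^2}{j}+O_p(1)=O_p(1),$$

because the sum has mean zero and bounded variance.

The Gaussian variables $S=\varepsilon_3+\varepsilon_1$ and $D=\varepsilon_3-\varepsilon_1$ are independent. For $t\ge4$, all prediction errors depend on $(\varepsilon_1,\varepsilon_3)$ only through $S$. Let $T_n$ be the contribution of these $t$ to $\Delta_n$, and put $Q_n=T_n-S^2/2$. Then

$$\Delta_n=D^2-\tfrac14(S+D)^2+T_n\ge\tfrac12D^2+Q_n. \tag{13}$$

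The equality shows that $Q_n=O_p(1)$ and, by conditioning on $(S,T_n)$, that $\Delta_n\ne0$ almost surely. The hybrid uses only the errors with $t\ge4$, so the pair $(\widehat\gamma_{\mathrm{Hybrid}}(n),Q_n)$ is independent of $D$.

Exchanging $\varepsilon_{2j-1}$ and $\varepsilon_{2j}$ for every $j$ changes the sign of $\Delta_n$. By Theorem 1, PLS selects $\{1,2\}$ with vanishing probability. It therefore selects $\{1\}$ with probability tending to $1/2$ along even $n$.

Suppose that the probability of agreement tends to one. Then the hybrid also selects $\{1\}$ with probability tending to $1/2$ along even $n$. Hence, for some $K>0$ and all large even $n$, the event $\{\widehat\gamma_{\mathrm{Hybrid}}(n)=\{1\},\ Q_n\ge-K\}$ has probability at least $1/4$. If in addition $D^2>2K$, then $\Delta_n>0$ by (13), and PLS does not select $\{1\}$. The criteria thus disagree with probability at least $\frac14\Pr[D^2>2K]>0$ for all large even $n$, a contradiction. □
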